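# Tight Approximation Thresholds for Memoryless Strategies in Stochastic Rabin Games with Discounted Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a turn-based stochastic game with a Rabin objective and a discounted reward, a memoryless strategy may have to give up reward in order to win almost surely. Let $\varepsilon^*$ be the infimum of the $\varepsilon$ for which some randomized memoryless almost-sure winning strategy is $\varepsilon$-optimal at every state. Wen and Topcu characterized the games with $\varepsilon^*=0$, and noted that their algorithm can miss a memoryless solution for a given $\varepsilon>0$. We determine how far this can be repaired in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$.

Fix the number $d\ge1$ of Rabin pairs and a rational discount factor $\gamma\in(0,1)$. If winning is required from every state, then $\varepsilon^*$ can be approximated in polynomial time within the factor
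$$\rho_d=\frac{1+\gamma+\dots+\gamma^{d-1}}{1-\gamma^{d+1}},$$
and every smaller constant factor is NP-hard. For an arbitrary set of initial states, the threshold is $1+\gamma\rho_d$. Both lower bounds hold for deterministic parity games with rewards in $\{0,1,2\}$. For Markov decision processes, the two thresholds are $1$ and $1+\gamma$.

## 1 Introduction

A controller for a reactive process often has two duties: it must satisfy a temporal specification, and it should perform well. Wen and Topcu [1] model this by a stochastic game between a system and its environment. The system must satisfy a Rabin condition with probability 1, and its discounted reward must be within $\varepsilon$ of optimal at every state. Memoryless solutions are especially useful, because their reward guarantee holds again at every moment of the play.

Memoryless solutions exist for all $\varepsilon>0$ exactly when some memoryless almost-sure winning strategy allows an optimal action at each system state [1, Theorem 3]. When this condition fails, the algorithm of [1] falls back on a counter. It does so even if a memoryless solution exists for the requested $\varepsilon$ [1, Remark 1]. We ask how much better an efficient algorithm can do.

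The difficulty is that losses accumulate. Consider system states $y_1,\dots,y_m$ and environment states $e_1,\dots,e_m$.

- From $y_j$, the system can move to $e_j$ with reward 0. It can also make a round trip through a bad state, with reward 1 per step.
- From $e_j$, the environment can stay with reward 1, return to $y_j$ with reward 2, or, if $j>1$, move to $y_{j-1}$ with reward 1.

Bad states may be visited only finitely often, so a winning memoryless strategy must forbid every round trip. Each prohibition alone loses 1. Together they lose $1+\gamma^2+\dots+\gamma^{2m-2}$ at $y_m$, which tends to $\rho_1$. When the system can choose where to place its prohibitions, we show that it is NP-hard to distinguish no accumulation from almost full accumulation.

**Related work.** Almost-sure winning in stochastic Rabin games is NP-complete [3], but it takes polynomial time for a fixed number of pairs [3, 4]. Our lower bounds hold already for one pair.

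For Markov decision processes (MDPs), NP-hardness is known for *deterministic* memoryless strategies under discounted constraints [7, 8]. The closest work is by Savas et al. [9], who minimize discounted cost under a reachability constraint. They show that near-optimal policies can be found efficiently, and that finding the best deterministic memoryless policy is NP-hard. They also give an approximation algorithm, whose bound is not shown to be tight. Our bounds allow randomization and match. Recent work on mean-payoff parity games [10] and on sure constraints [11] concerns payoffs that do not depend on finite prefixes. We know of no earlier approximation threshold for $\varepsilon^*$.

We borrow two techniques. The algorithm adds a numerical test to the attractor recursion of Zielonka [12] and Horn [13]. The reduction amplifies a gap by a lexicographic product, a classical device in graph coloring [14].

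**Contribution.** For fixed $d\ge 1$ and fixed rational $\gamma\in(0,1)$, we establish the following thresholds. Here $S$ is the state space and $I$ is the set of initial states.

| | $I=S$ | arbitrary $I$ |
|---|---|---|
| stochastic games | $\rho_d$ | $1+\gamma\rho_d$ |
| MDPs | $1$ | $1+\gamma$ |

*Table 1. Approximation thresholds for $\varepsilon^*$.*

1. We give a polynomial-time algorithm that achieves each factor in the table (Theorem 1).
2. For each entry greater than 1, we prove that every smaller constant factor is NP-hard (Theorem 2).
3. In particular, it is NP-hard to decide whether a memoryless solution exists for a given $\varepsilon$, even in deterministic co-Büchi games (Corollary 1).

For $\gamma=0.9$, the factors $\rho_1,\rho_2,\rho_3$ are about $5.26$, $7.01$ and $7.88$. As $d$ grows, $\rho_d$ tends to $1/(1-\gamma)$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the maximum norm.

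**Turn-based Rabin game.** A game $G$ has a finite state set $S$, partitioned into system states $S_s$ and environment states $S_e$, and a set $I\subseteq S$ of initial states. Each state $s$ has a finite nonempty action set $A(s)$. An action $a$ leads to $s'$ with probability $T(s,a)(s')$ and earns the reward $\mathcal R(s,a,s')\ge0$. All numbers are rational and given in binary. The game is an *MDP* if $S_e=\emptyset$.

There are $d$ Rabin pairs $(E_i,F_i)$ of sets of states. A set $U$ *satisfies pair $i$* if it misses $E_i$ and meets $F_i$. A run is winning if the set of states that it visits infinitely often satisfies some pair. A system strategy is *almost-sure winning* if it wins with probability 1 from every state of $I$, against every environment strategy.

As in [1], we first restrict the game to the almost-sure winning region. We therefore assume that the system can win almost surely from every state of an input game. A memoryless almost-sure winning strategy then exists [3].

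**Discounted reward and cost.** Let $V^*$ be the value of the discounted game, in which the system maximizes. Under the assumption above, $V^*$ is also the optimal value over almost-sure winning strategies [1, Lemma 1]. A strategy is *$\varepsilon$-optimal* if it guarantees an expected discounted reward of at least $V^*(s)-\varepsilon$ from every $s\in S$.

Discounted games have optimal deterministic memoryless strategies, and their Bellman operators are monotone $\gamma$-contractions [5]. For fixed $\gamma$ they can be solved in polynomial time [6].

Define the *cost* of an action by
$$c(s,a)=V^*(s)-\sum_{s'}T(s,a)(s')\big(\mathcal R(s,a,s')+\gamma V^*(s')\big).$$
The Bellman equation gives $\min_a c(s,a)=0$ at system states and $\max_a c(s,a)=0$ at environment states. For a function $f$ on states, put
$$Q_f(s,a)=c(s,a)+\gamma\sum_{s'}T(s,a)(s')f(s').$$

**Support and loss.** A *support* $B$ assigns a nonempty set $B(s)\subseteq A(s)$ to each system state. The support of a memoryless strategy consists of the actions that it plays with positive probability.

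The *loss* $L_B\ge0$ is $V^*$ minus the value of the discounted game in which the system is confined to $B$. It is the unique solution of
$$
L_B(s)=\begin{cases}\min_{a\in B(s)}Q_{L_B}(s,a)&\text{if }s\in S_s,\\ \max_{a\in A(s)}Q_{L_B}(s,a)&\text{if }s\in S_e.\end{cases}\tag{1}
$$
If a function $f$ satisfies (1) with $\ge$ in place of $=$, then $L_B\le f$. The signs of the costs also give
$$L_B(s)\le\gamma\|L_B\|\qquad\text{if } s\in S_e\text{ or }B(s)=A(s).\tag{2}$$

**Subarena and component.** For $s\in X\subseteq S$, let $A_X(s)$ be the set of actions at $s$ whose possible successors all lie in $X$. The set $X$ is a *subarena* if $A_X(s)\neq\emptyset$ for all $s\in X$.

A *$B$-component* is a nonempty subarena $U$ such that:

- $B(s)\subseteq A_U(s)$ at the system states of $U$;
- $U$ is strongly connected when the system uses $B$ and the environment uses $A_U$.

We use the standard end-component criterion ([2]; see also [1, Lemma 5]). A memoryless strategy with support $B$ is almost-sure winning if and only if every $B$-component reachable from $I$ satisfies some pair. Reachability here uses $B$ and all environment actions. We call such a support *winning*.

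**Attractor.** Let $X$ be a subarena and let $p\in\{\mathrm{sys},\mathrm{env}\}$ be a player. The attractor $\mathrm{Attr}^X_p(N)$ is built from $N\cap X$ by repeatedly adding the following states of $X$:

- a state of $p$ at which some action in $A_X$ has a possible successor already in the set;
- a state of the opponent at which every action in $A_X$ has such a successor.

It has two properties.

**(A1)** The set $X'=X\setminus\mathrm{Attr}_p^X(N)$ is a subarena, and $A_{X'}=A_X$ at the states of $p$ in $X'$.

**(A2)** Let $U\subseteq X\setminus N$ be a subarena with $A_U=A_X$ at every state of $p$ in $U\cap \mathrm{Attr}_p^X(N)$. Then $U$ misses the attractor.

Property (A1) is immediate from the definition. For (A2), neither rule can add a first state of $U$.

## 3 Problem Formulation

The first problem is the one left open by [1, Remark 1].

**Problem 1.** Given $G$ and a rational $\varepsilon>0$, decide whether there is a memoryless $\varepsilon$-optimal almost-sure winning strategy.

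Let $\varepsilon^*=\varepsilon^*(G)$ be the infimum of the $\varepsilon$ for which the answer is yes. This number depends only on supports, by the perturbation idea of [1, Lemma 4].

**Lemma 1.** *We have $\varepsilon^*=\min\{\|L_B\| : B\text{ winning}\}$. For fixed $\gamma$, given a winning support $B$ and a rational $\eta>0$, one can compute in polynomial time a memoryless almost-sure winning strategy that is $(\|L_B\|+\eta)$-optimal.*

*Proof.* A strategy with support $B$ loses at least $L_B$. Conversely, at each system state play a minimizer in (1) with probability $1-p$, and a uniformly chosen action of $B(s)$ with probability $p>0$. This strategy has support $B$. Let $\kappa$ be the largest value of $|Q_{L_B}(s,a)|$. The Bellman operator for the loss of this strategy moves $L_B$ by at most $p\kappa$. Its fixed point is therefore within $p\kappa/(1-\gamma)$ of $L_B$. Choose $p$ so that this is at most $\eta$. ∎

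The approximate version of Problem 1 can thus be stated as follows.

**Problem 2.** For a factor $\rho\ge1$, given $G$, compute a winning support $B$ with $\|L_B\|\le\rho\,\varepsilon^*$.

Section 4 solves Problem 2 for the factors in Table 1. Section 5 shows that these factors are optimal unless $\mathrm P=\mathrm{NP}$, and deduces the hardness of Problem 1.

## 4 Approximating the Best Memoryless Strategy

We build a support from nested restrictions, each of which confines the system to a subarena. We first bound how their losses accumulate, and then show how to find suitable restrictions. Lemmas 2–5 do not need the assumption that every state is winning.

**Accumulation of local losses.** The *local loss* $\ell_Y$ of a subarena $Y$ is the least expected discounted cost of staying in $Y$ until the environment first moves. It is the unique solution on $Y$ of
$$
\ell_Y(s)=\begin{cases}\min_{a\in A_Y(s)}Q_{\ell_Y}(s,a)&\text{if }s\in S_s,\\0&\text{if }s\in S_e.\end{cases}\tag{3}
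$$
It is nonnegative. As the value of a discounted MDP, it can be computed in polynomial time.

A family $\mathcal F$ of nonempty subarenas is *laminar* if any two members are disjoint or nested. Its *depth* is the largest number of members in a chain. Define $B_{\mathcal F}(s)=A_Y(s)$, where $Y$ is the smallest member containing $s$. If no member contains $s$, put $B_{\mathcal F}(s)=A(s)$.

**Lemma 2.** *Let $\theta:S\to[0,\varepsilon]$. Let $\mathcal F$ be laminar of depth at most $d$, with $\ell_Y\le\theta$ on every $Y\in\mathcal F$. Put $B=B_{\mathcal F}$ and $M=\|L_B\|$. Then*
$$L_B\le\theta+\gamma M\qquad\text{and}\qquad M\le\rho_d\,\varepsilon.$$

*Proof.* For $Y\in\mathcal F$, let $\delta_Y=\max_Y(L_B-\ell_Y)$, so that $\delta_Y\le M$. Suppose $Y$ is the smallest member containing a system state $s$. A minimizer in (3) belongs to $B(s)$, so
$$L_B(s)\le\ell_Y(s)+\gamma\delta_Y.\tag{4}$$
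At environment states, and at states in no member, (2) gives $L_B\le\gamma M$. This proves the first inequality, and hence $(1-\gamma)M\le\varepsilon$.

Put $\beta_0=\gamma M$ and $\beta_h=\varepsilon+\gamma\beta_{h-1}$. This sequence is nondecreasing, because $\beta_1-\beta_0=\varepsilon-\gamma(1-\gamma)M\ge0$. Let the *height* of $Y\in\mathcal F$ be the largest number of members in a chain whose top is $Y$. We show by induction that $L_B\le\beta_h$ on each member $Y$ of height $h$.

At environment states of $Y$ we have $L_B\le\beta_0\le\beta_{h-1}$. At states in a smaller member we have $L_B\le\beta_{h-1}$ by induction. All other states of $Y$ satisfy (4). Thus $\delta_Y\le\max(\beta_{h-1},\gamma\delta_Y)$, which implies $\delta_Y\le\beta_{h-1}$. Now (4) gives $L_B\le\beta_h$ at those other states, completing the induction.

States in no member have loss at most $\beta_0$. Therefore
$$M\le\beta_d=\varepsilon(1+\gamma+\dots+\gamma^{d-1})+\gamma^{d+1}M,$$
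which is the second inequality. ∎

Without an environment, the accumulation can be removed.

**Lemma 3.** *In the setting of Lemma 2, suppose $S_e=\emptyset$. Let $B'$ agree with $B$ on the $B$-components and allow all actions elsewhere. Then $B'$ and $B$ have the same components. Moreover, $M'=\|L_{B'}\|$ satisfies $L_{B'}\le\theta+\gamma M'$ and $M'\le\varepsilon$.*

*Proof.* The $B$-components are the bottom strongly connected components of the graph of $B$. Under $B'$ they remain closed and strongly connected, and every state can reach one of them. So they are exactly the $B'$-components.

Every member of $\mathcal F$ is closed under $B$. A component $U$ that meets a member is therefore contained in it. If $Y$ is the smallest such member, then $L_{B'}$ and $\ell_Y$ solve the same closed system of equations on $U$. If there is no such member, all actions are allowed on $U$, and $L_{B'}=0$ there. Hence $L_{B'}\le\theta$ on all components. Elsewhere $L_{B'}\le\gamma M'$ by (2). Both bounds follow. ∎

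**Finding the restrictions.** Algorithm 1 takes a subarena $X$ and a set $J\subseteq[d]$ of pairs, and uses a fixed function $\theta:S\to\mathbb Q$. It returns a *residual* set $Z$ and a family $\mathcal F$.

**Algorithm 1.**

```
Solve(X, J):
    Z ← X;  𝓕 ← ∅
    while Core(Z, i, J) returns (Y, 𝓖) with Y ≠ ∅ for some i ∈ J:
        𝓕 ← 𝓕 ∪ {Y} ∪ 𝓖
        Z ← Z \ Attr_sys^Z(Y)
    return (Z, 𝓕)

Core(Z, i, J):
    Y ← Z \ Attr_env^Z(E_i)
    loop:
        (N, 𝓖) ← Solve(Y \ Attr_sys^Y(F_i), J \ {i})
        N ← N ∪ {s ∈ Y : ℓ_Y(s) > θ(s)}
        if N = ∅: return (Y, 𝓖)
        Y ← Y \ Attr_env^Y(N)
```

Each loop has at most $|S|+1$ rounds, and each recursive call removes a pair. So the running time is polynomial for fixed $d$.

The sets $Y$ added in different rounds of the while loop are disjoint, and the members of $\mathcal G$ lie inside $Y$. By induction, $\mathcal F$ is a laminar family of subarenas of $X$. Its depth is at most $|J|$, and $\ell_Y\le\theta$ on every member $Y$.

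**Lemma 4.** *Suppose $\mathrm{Solve}(X,J)$ returns $(\emptyset,\mathcal F)$, and a support $B$ agrees with $B_{\mathcal F\cup\{X\}}$ on $X$. Then every $B$-component $U\subseteq X$ satisfies a pair in $J$.*

*Proof.* We use induction on $|J|$. If $J=\emptyset$, then $X=\emptyset$ and there is nothing to prove.

Otherwise, consider the first round of the while loop that removes a state of $U$. Let $Z$ be the set before this removal, so that $U\subseteq Z$. Let $i,Y,\mathcal G$ be the data of this round.

The system states of $\mathrm{Attr}^Z_{\mathrm{sys}}(Y)\setminus Y$ lie in no member of $\mathcal F$. At these states $B=A_X=A_Z$, by (A1). Since $U$ meets the attractor, (A2) shows that it meets $Y$.

At system states of $Y$ we have $B\subseteq A_Y$. At environment states of $U\cap Y$ we have $A_U\subseteq A_Z=A_Y$, again by (A1). Strong connectivity now gives $U\subseteq Y$, so $U$ misses $E_i$. If $U$ meets $F_i$, it satisfies pair $i$.

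Suppose instead that $U$ misses $F_i$, and put $X'=Y\setminus\mathrm{Attr}^Y_{\mathrm{sys}}(F_i)$. The members of $\mathcal G$ lie in $X'$, so $B=A_Y$ at the system states of $Y\setminus X'$. By (A2), $U\subseteq X'$. By (A1), $B$ agrees with $B_{\mathcal G\cup\{X'\}}$ on $X'$. The last call $\mathrm{Solve}(X',J\setminus\{i\})$ returned $(\emptyset,\mathcal G)$, so the induction hypothesis applies. ∎

**Lemma 5.** *Let $B$ be a support, $X$ a subarena and $D\subseteq X$. Assume that*

1. *$B\subseteq A_D$ at the system states of $D$, and $A_X=A_D$ at its environment states;*
2. *every $B$-component inside $D$ satisfies a pair in $J$;*
3. *$L_B\le\theta$ on $D$.*

*Then the residual $Z$ of $\mathrm{Solve}(X,J)$ misses $D$.*

*Proof.* We use induction on $|J|$. Suppose $D\cap Z\neq\emptyset$. At its system states, $B\subseteq A_D\subseteq A_X=A_Z$. At its environment states, $\emptyset\ne A_Z\subseteq A_X=A_D$. So $D\cap Z$ is closed when the system uses $B$ and the environment uses $A_Z$.

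Let $U$ be a bottom strongly connected component of the resulting graph on $D\cap Z$. It is a $B$-component, with $A_U=A_Z$ at its environment states. It satisfies some pair $i\in J$, which is already a contradiction if $J=\emptyset$.

We show that $U\subseteq Y$ throughout $\mathrm{Core}(Z,i,J)$. This contradicts the termination of the while loop at $Z$. The inclusion holds initially by (A2). Suppose it holds at the start of a round. Then $A_U=A_Y$ at the environment states of $U$. By (A2), it suffices to show that $N$ misses $U$.

Put $X'=Y\setminus\mathrm{Attr}^Y_{\mathrm{sys}}(F_i)$ and $D'=U\cap X'$. At system states of $D'$ we have $B\subseteq A_U\subseteq A_Y=A_{X'}$. At its environment states we have $A_{X'}\subseteq A_Y=A_U$. Also, $D'$ misses $F_i$. Hence the three assumptions hold for $D'$, $X'$ and $J\setminus\{i\}$. By induction, the residual of the recursive call misses $U$.

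Finally, put $\delta=\max_U(\ell_Y-L_B)$. At an environment state of $U$, the difference is at most 0. At a system state of $U$, a minimizer in (1) belongs to $A_U\subseteq A_Y$, so the difference is at most $\gamma\delta$. Thus $\delta\le0$, and $\ell_Y\le L_B\le\theta$ on $U$. So $N$ misses $U$. ∎

**Initial states.** If $I\ne S$, the system may also keep the play inside a set $\Omega\supseteq I$ and ignore the Rabin condition elsewhere. Algorithm 2 searches for such a set.

By (A1), its set $\Omega$ is always a subarena that retains all environment actions. So $\Omega$ induces a game $G{\upharpoonright}\Omega$ with action sets $A_\Omega$. Let $V^*_\Omega\le V^*$ be the discounted value of this game.

**Algorithm 2.**

```
Test(ε):
    Ω ← S
    while I ⊆ Ω:
        θ ← ε − (V* − V*_Ω) on Ω
        (Z, 𝓕) ← Solve(Ω, [d]), run in G↾Ω with the costs of G↾Ω
        N ← Z ∪ {s ∈ Ω : θ(s) < 0}
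        if N = ∅:
            B ← B_𝓕 in G↾Ω  (for an MDP, replace B by B′ of Lemma 3)
            return B, extended by allowing all actions outside Ω
        Ω ← Ω \ Attr_env^Ω(N)
    reject
```

**Lemma 6.** *If $\varepsilon\ge\varepsilon^*$, then $\mathrm{Test}(\varepsilon)$ returns a support. For every $\varepsilon\ge0$, any returned support $B$ is winning and satisfies $\|L_B\|\le\rho\varepsilon$, where $\rho$ is the relevant entry of Table 1.*

*Proof.* Write $L^\Omega$ for losses in $G{\upharpoonright}\Omega$. Suppose $D\subseteq\Omega$ is closed under a support $B$ and under all environment actions. The value guaranteed by $B$ on $D$ is the same in both games, and it does not depend on $B$ outside $D$. Therefore
$$L_B=(V^*-V^*_\Omega)+L_B^\Omega=\varepsilon-\theta+L_B^\Omega\quad\text{on }D.\tag{5}$$

For the first claim, take a winning support $B$ with $\|L_B\|\le\varepsilon$. Let $D$ be the set of states reachable from $I$ under $B$. Suppose $D\subseteq\Omega$, as is true initially. By (5), $0\le L_B^\Omega\le\theta$ on $D$. Lemma 5 then shows that $N$ misses $D$, and (A2) preserves the inclusion $D\subseteq\Omega$. So the algorithm never rejects.

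Now let $B$ be a returned support. The final set $\Omega$ contains $I$ and is closed under $B$ and all environment actions. Thus $B$ is winning by Lemma 4, together with Lemma 3 for MDPs.

On $\Omega$ we have $0\le\theta\le\varepsilon$. Put $M=\|L_B^\Omega\|$. Lemmas 2 and 3 give $M\le\rho_d\varepsilon$ for games and $M\le\varepsilon$ for MDPs. If $I=S$, then $\Omega=S$ and $\|L_B\|=M$.

For arbitrary $I$, the same lemmas give $L_B^\Omega\le\theta+\gamma M$. By (5), $L_B\le\varepsilon+\gamma M$ on $\Omega$. Outside $\Omega$, inequality (2) applies. Hence $\|L_B\|\le\varepsilon+\gamma M$. ∎

**Theorem 1.** *Fix $d\ge1$ and a rational $\gamma\in(0,1)$. For each class in Table 1, Problem 2 can be solved in polynomial time with the factor shown there.*

*Proof.* The procedure Test runs in polynomial time. By Lemma 6, it suffices to make a successful call with some $\varepsilon\le\varepsilon^*$.

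By Lemma 1, $\varepsilon^*$ is a difference of two values of discounted games. Cramer's rule gives a computable bound $\Lambda$, of polynomial bit length, on its denominator. Also $\varepsilon^*\le\max\mathcal R/(1-\gamma)$.

If $\mathrm{Test}(0)$ succeeds, we are done. Otherwise use bisection to find $a<b$ with $b-a<\Lambda^{-2}$, such that Test rejects $a$ and succeeds on $b$. This does not require Test to be monotone. By Lemma 6, $\varepsilon^*>a$.

The interval $(a,b]$ contains at most one fraction $q$ with denominator at most $\Lambda$. If $q$ exists, it can be found in polynomial time by continued fractions. Either $b\le\varepsilon^*$ or $q=\varepsilon^*$. Run Test on $b$, and on $q$ if it exists, and output the returned support with the smaller loss. ∎

## 5 Hardness of Better Approximations

We reduce from 3-colorability, which is NP-complete [15]. Let $H$ be a graph on $[n]$ with at least one edge, and let $k\ge1$ be a constant.

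We describe deterministic games by their edges and assign the costs directly. System edges have cost 0 or 1, environment edges have cost 0 or $-1$, and every state has an edge of cost 0. The reward of an edge is 1 minus its cost. Then $V^*\equiv1/(1-\gamma)$, so the assigned costs are those of Section 2.

States have priorities in $\{0,\dots,2d-1\}$. Let $E_i$ be the set of states of priority at least $2i-1$, and let $F_i$ be the set of states of priority $2i-2$. A nonempty set satisfies some pair exactly when its largest priority is even. This is a parity condition, and for $d=1$ it is a co-Büchi condition.

**Blocks and cells.** We define two gadgets by induction on their height $h\le d$. A cell will force the system to accept a restriction in one of its blocks. If $H$ is not 3-colorable, a restricted block of height $h$ will force $h$ consecutive payments.

A *cell* of height $h$ consists of some disjoint blocks of height $h$ and a *hub*. The hub is a system state of priority $2h-1$.

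A *block* of height $h$ has a *center*, which is an environment state of priority $2h-2$. It also has *ports*, which are system states of priority 0.

- If $h=1$, there is one port. It has an edge of cost 1 to the center.
- If $h>1$, the block also contains one cell of height $h-1$ for each $v\in[n]$. This cell has three blocks $K_{v,1},K_{v,2},K_{v,3}$. For every edge $vv'$ of $H$, color $j\in[3]$, port $z$ of $K_{v,j}$ and port $z'$ of $K_{v',j}$, the block has a port $y_{z,z'}$. This port has edges of cost 1 to $z$ and to $z'$.

The ports of a block do not include those of its subblocks. The *own states* of a block are its ports and, if $h>1$, the hubs of its $n$ cells. The remaining edges are as follows.

| Source | Target | Cost |
|---|---|---|
| hub of a cell | itself, and the center of each block of that cell | $0$ |
| own state of a block $K$ | the hub of the cell that has $K$ as a block (an *exit edge* of $K$) | $0$ |
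| center of a block | itself | $0$ |
| center of a block $K$ | each own state of $K$ | $-1$ |
| center of a block of height $h<d$ | the center of the enclosing block of height $h+1$ | $-1$ |

**The game $G_1$.** For each $u\in[n]^k$, take a *top cell* of height $d$. Its blocks, called *top blocks*, are $K_{u,\alpha}$ for $\alpha\in[3]^k$.

There is a *conflict* $K_{u,\alpha}\to K_{w,\beta}$ if $u\ne w$ and, at the first index $i$ where $u$ and $w$ differ,
$$u_i>w_i,\qquad u_iw_i\text{ is an edge of }H,\qquad\alpha_i=\beta_i.$$
For each conflict $K\to K'$, add a *conflict edge* of cost 0 from every center of height 1 inside $K$ to every port of $K'$.

Conflict edges are the only edges between top cells, and they decrease $u$ lexicographically. So none of them lies on a cycle.

This defines $G_1$, in which every state is initial. If a block of height $h$ has $p_h$ ports, then $p_1=1$ and $p_h\le3n^2p_{h-1}^2$. Hence $G_1$ has polynomial size for fixed $d$ and $k$.

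**Colorable graphs.** Let $\chi:[n]\to[3]$ be any map. In the top cell of $u$, *select* the block labeled $(\chi(u_1),\dots,\chi(u_k))$. Inside each selected block of height greater than 1, select the blocks $K_{v,\chi(v)}$. No other block is selected. Let $B_\chi$ allow all system edges except the exit edges of selected blocks.

**Lemma 7.** *The support $B_\chi$ is winning in $G_1$. If $\chi$ is a proper coloring, then $\|L_{B_\chi}\|\le1$.*

*Proof.* Suppose a $B_\chi$-component $U$ has odd largest priority $2h-1$. It is attained at the hub $g$ of a cell $C$ of height $h$.

If $h<d$, the block enclosing $C$ must be selected. Otherwise the exit edge at $g$ would put a state of priority $2h+1$ in $U$. So in all cases $C$ has a selected block $K$. The center of $K$ lies in $U$, because $B_\chi(g)$ contains an edge to it.

A path in $U$ from that center to $g$ must leave $K$. There are three kinds of edges leaving $K$:

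- its exit edges, which are forbidden;
- conflict edges, which lie on no cycle;
- the edge to the enclosing center, which has priority $2h$.

The path can use none of them. This contradiction shows that $B_\chi$ is winning.

Now let $\chi$ be proper. Then no conflict joins two selected blocks. Put $f=0$ at hubs, at ports of unselected blocks, and at centers of selected blocks of height 1. Put $f=1$ elsewhere. We check that $f$ satisfies (1) with $\ge$.

- A hub has a loop of cost 0.
- A port of an unselected block has an allowed edge of cost 0 to a hub.
- A port of a selected block has an edge of cost 1 to a state with $f=0$. At height 1 this state is the center. At greater height, one of $K_{v,j}$ and $K_{v',j}$ is unselected, since $\chi(v)\ne\chi(v')$.
- At any center, $Q_f\le\gamma<1$.
- At the center of a selected block of height 1, the edges of cost $-1$ have $Q_f<0$. The loop has $Q_f=0$. The conflict edges lead to ports of unselected blocks, so they also have $Q_f=0$.

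Hence $L_{B_\chi}\le f\le1$. ∎

In particular, every state of $G_1$ is almost-sure winning, whether or not $H$ is 3-colorable.

**Non-colorable graphs.** Fix any winning support $B$ of $G_1$. Call a block *sealed* if $B$ contains none of its exit edges.

**Lemma 8.** *Let $C$ be a top cell, or one of the $n$ cells of a sealed block. Then some block of $C$ is sealed.*

*Proof.* Let $g$ be the hub of $C$. The only system edge that can leave $C$ is an exit edge at $g$, and $B$ contains no such edge. Consider the graph on $C$ formed by $B$ and the environment edges within $C$. Suppose no block of $C$ is sealed. We show that every state of this graph can reach $g$.

The center of a block of $C$ reaches $g$ through an own state whose exit edge is in $B$. Deeper centers reach those centers by moving to enclosing centers.

No hub allows only its loop, since it would then form a component of odd priority. So each hub other than $g$ has an allowed edge to a center or to a hub of greater height. Hence all hubs reach $g$.

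Each port has an allowed edge to a hub, a center, or a port of smaller height. Hence all ports reach $g$.

The states reachable from $g$ in this graph therefore form a $B$-component. Its largest priority is that of $g$, which is odd. This contradicts the choice of $B$. ∎

Let $\mu(K)$ be the largest value of $L_B$ at a port of $K$.

**Lemma 9.** *Suppose $H$ is not 3-colorable. Let $K$ be a sealed block of height $h$, and suppose $L_B\ge x$ at all centers of height 1 inside $K$. Then*
$$\mu(K)\ge1+\gamma+\dots+\gamma^{h-1}+\gamma^hx.$$

*Proof.* For $h=1$, the only allowed edge at the port has cost 1 and leads to the center.

For $h>1$, Lemma 8 gives a sealed block $K_{v,j(v)}$ for each $v$. Some edge $vv'$ of $H$ has $j(v)=j(v')=j$. Choose ports $z$ and $z'$ attaining $\mu(K_{v,j})$ and $\mu(K_{v',j})$. Since $K$ is sealed,
$$L_B(y_{z,z'})\ge1+\gamma\min\{L_B(z),L_B(z')\}.$$
The claim follows by induction. ∎

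The product construction makes this sequence of payments occur many times in a row.

**Lemma 10.** *Suppose $H$ is not 3-colorable, and choose one block from each top cell. Then there is a conflict $K\to K'$ between chosen blocks such that each of $K$ and $K'$ starts a path of conflicts consisting of $k$ chosen blocks.*

*Proof.* For $k=1$, the choice is a map $[n]\to[3]$, and a monochromatic edge gives the conflict.

Let $k>1$ and fix $v\in[n]$. Among the cells with $u_1=v$, conflicts are determined by the last $k-1$ coordinates, by the same rule. By induction, one of the chosen blocks there has a conflict to the start of a path of $k-1$ chosen blocks. Call this block $K^v$. It starts a path of $k$ chosen blocks.

Color $v$ by the first coordinate of the label $\alpha$ of $K^v$. Some edge $vv'$ of $H$ with $v>v'$ is monochromatic. Then $K^v\to K^{v'}$ is the required conflict. ∎

Suppose $H$ is not 3-colorable, and let $K$ be a sealed top block. Lemma 9 always applies to $K$ with $x=0$. If $K\to K'$ is a conflict, the conflict edges allow $x=\gamma\mu(K')$, so
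$$\mu(K)\ge1+\gamma+\dots+\gamma^{d-1}+\gamma^{d+1}\mu(K').$$
By Lemma 8, we can choose a sealed block in every top cell. Iterating this bound along the paths of Lemma 10 gives a conflict $K\to K'$ with
$$\mu(K),\ \mu(K')\ \ge\ r_k:=\rho_d\big(1-\gamma^{(d+1)k}\big).\tag{6}$$

**The game $G_2$.** To gain one more payment, add the following states to $G_1$.

- A *trap*, adapted from [1, Fig. 3]. It has system states $t_0$ and $t_1$, of priorities 0 and 1. The edges $t_0\to t_1$ and $t_1\to t_0$ have cost 0, and $t_0$ has a loop of cost 1.
- A *probe* for every conflict $K\to K'$, port $z$ of $K$ and port $z'$ of $K'$. It is a system state of priority 0. It has edges of cost 1 to $z$ and $z'$, and an edge of cost 0 to $t_0$.
- An environment state $\iota$ of priority 0, with edges of cost 0 to all probes and all states of $G_1$.

The only initial state of $G_2$ is $\iota$. Every state remains almost-sure winning, because the system can loop at $t_0$.

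**Lemma 11.** *If $H$ is 3-colorable, then $\varepsilon^*(G_2)\le1$. Otherwise $\varepsilon^*(G_2)\ge1+\gamma r_k$.*

*Proof.* Let $\chi$ be a proper coloring. Extend $B_\chi$ by forbidding the edges from probes to $t_0$ and allowing all other new edges. The trap is then unreachable, so the support is winning. The loss in the trap is 0. Each probe has an edge to a port of an unselected block, where the loss is 0 by the proof of Lemma 7. So all losses are at most 1.

Now suppose $H$ is not 3-colorable, and let $B$ be winning in $G_2$. If some probe allows its edge to $t_0$, then $B(t_0)$ must consist of the loop alone. In that case
$$L_B(t_0)=\frac1{1-\gamma}\ge1+\gamma r_k,$$
since $r_k\le1/(1-\gamma)$.

Otherwise every probe pays 1. All of $G_1$ is reachable and no edge leaves it, so $B$ is winning in $G_1$ and (6) applies. The probe for the two ports attaining $\mu(K)$ and $\mu(K')$ has loss at least $1+\gamma r_k$. ∎

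**Theorem 2.** *Fix $d\ge1$ and a rational $\gamma\in(0,1)$. Let $\rho>1$ be an entry of Table 1, and fix $r$ with $1\le r<\rho$. In the corresponding class, it is NP-hard to distinguish $\varepsilon^*\le1$ from $\varepsilon^*>r$.*

*For games, this holds with deterministic transitions, a parity condition and rewards in $\{0,1,2\}$. For arbitrary $I$, it holds with a single initial state.*

*Proof.* For games with $I=S$, use $G_1$ with Lemma 7 and (6). For games with one initial state, use $G_2$ with Lemma 11. Since $r_k$ tends to $\rho_d$, a sufficiently large constant $k$ gives the stated gap in both cases.

For MDPs, we use a smaller construction, again with reward 1 minus cost. For each $v\in[n]$, take a state $g_v$ of priority 1 and states $z_{v,1},z_{v,2},z_{v,3}$ of priority 0. The loop at $g_v$ and the edges in both directions between $g_v$ and $z_{v,j}$ have cost 0. Each $z_{v,j}$ also has a loop of cost $1-\gamma$. Its loss is therefore 1 if only that loop is allowed.

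Add the trap. For every edge $vv'$ of $H$ and color $j$, add a probe for $z_{v,j}$ and $z_{v',j}$. The initial state has one action, of cost 0. It leads uniformly to all other states outside the trap. Every state is almost-sure winning.

Given a proper coloring $\chi$, allow only the loop at each $z_{v,\chi(v)}$. Forbid the edges from probes to the trap, and allow everything else. The reachable components are the singletons $\{z_{v,\chi(v)}\}$, so this support is winning. All other states $z_{v,j}$ have loss 0, so each probe has loss 1. Hence $\varepsilon^*\le1$.

Conversely, under a winning support each $v$ has some $z_{v,j}$ that allows only its loop. Otherwise the states reachable from $g_v$ would form a component containing $g_v$. If $H$ is not 3-colorable, some probe points to two such states. If it forbids its edge to the trap, its loss is $1+\gamma$. If it allows that edge, the loss at $t_0$ is $1/(1-\gamma)\ge1+\gamma$. Hence $\varepsilon^*\ge1+\gamma$. ∎

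An algorithm for Problem 2 with factor $r$ would distinguish the two cases, since $\|L_B\|$ can be computed in polynomial time. So no factor in Theorem 1 can be lowered unless $\mathrm P=\mathrm{NP}$.

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$ and a rational $\varepsilon$ with $1<\varepsilon<1/(1-\gamma^2)$. Problem 1 is NP-hard for deterministic co-Büchi games with rewards in $\{0,1,2\}$ and $I=S$.*

*Proof.* Apply Theorem 2 with $d=1$ and $r=\varepsilon$. A solution exists if $\varepsilon^*\le1$, and none exists if $\varepsilon^*>\varepsilon$. ∎

*Remark 1.* The factors compare losses, not total rewards. The degrees of the polynomials in the algorithm and in the reduction depend on $d$. Since $\rho_1$ is unbounded as $\gamma\to1$, no constant factor is achievable for games when $\gamma$ is part of the input, unless $\mathrm P=\mathrm{NP}$.

## 6 Conclusion

For a fixed number of Rabin pairs and a fixed discount factor, one can decide in polynomial time whether memoryless almost-sure winning strategies can be arbitrarily close to optimal. Deciding whether they can meet one given tolerance is NP-hard. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation factor for the least tolerance is exactly $\rho_d$ when winning is required everywhere, and $1+\gamma\rho_d$ for arbitrary initial states. Both the algorithm and the hard instances exhibit the pattern behind $\rho_d$: each of $d$ nested restrictions costs one payment, and one environment move then starts the sequence again.
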